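# Tight Bounds on the Number of Standard Cubic Newton Steps in Convex-Concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many cubic-regularized Newton subproblems must be solved to find an $\epsilon$-saddle point of an unconstrained convex-concave function with a $\rho$-Lipschitz Hessian. The method of Lin, Mertikopoulos and Jordan solves $O(\epsilon^{-2/3})$ of them, while $\Theta(\epsilon^{-2/5})$ Hessians suffice when their use is unrestricted. We consider algorithms that see the function only through values, gradients, Hessian-vector products and solutions of the standard subproblem, whose cubic weight is at least a fixed multiple of $\rho$. For these algorithms, the dimension-free answer is $\Theta(\epsilon^{-1/2})$. The lower bound allows randomization and makes no span assumption. It holds unless the total number of calls already reaches the first-order complexity. The upper bound is attained by a single-loop method that tolerates inexact Hessians and inexact solves. Thus the standard cubic step, which yields the optimal rate in convex minimization, cannot do so in min-max optimization, whatever outer scheme is used.

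## 1 Introduction

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex in its first argument and concave in its second, with a $\rho$-Lipschitz Hessian. We study the problem

$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y).\tag{1.1}$$

The basic second-order operation for Eq. (1.1) is the min-max analogue of the step of Nesterov and Polyak [2006]. At a point $z=(x,y)$, it computes the solution $\Delta z=(\Delta x,\Delta y)$ of

$$\min_{\Delta x}\max_{\Delta y}\ \langle\nabla f(z),\Delta z\rangle+\tfrac12\langle\Delta z,\nabla^2f(z)\Delta z\rangle+2\rho\|\Delta x\|^3-2\rho\|\Delta y\|^3.\tag{1.2}$$

Lin, Mertikopoulos and Jordan [2022], henceforth LMJ, measure complexity by the number of calls to a solver for Eq. (1.2). They show that $O(\epsilon^{-2/3})$ calls suffice, even with inexact Hessians and inexact solves. Their method avoids the search procedure of Monteiro and Svaiter [2012].

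The exponent $2/3$ was long regarded as optimal because of the lower bounds of Adil et al. [2022] and Lin and Jordan [2022]. However, those bounds require the diameter to grow with $1/\epsilon$ [Chen et al., 2026], and Chen et al. [2025] improved the exponent to $4/7$. The optimal number of Hessian evaluations is now known to be $\Theta(\epsilon^{-2/5})$ [Chen et al., 2026; H. Zhang et al., 2026; X. Zhang et al., 2026]; see also Jiang and Yoon [2026]. This progress changes the subproblem as well as the outer scheme. For example, X. Zhang et al. add a proximal term whose center differs from the point of linearization.

Convex minimization needs no such change. There, plain cubic steps on $f$, placed in a suitable outer scheme, achieve $O(\epsilon^{-2/7})$ [Carmon et al., 2022], which is optimal among second-order methods [Arjevani et al., 2019]. This leads to our question:

> *If the subproblem in Eq. (1.2) is kept and everything around it may change, what is the best possible rate?*

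We answer it up to absolute constants. Let $D$ bound the initial distance to a saddle point and let $L$ bound $\|\nabla^2f\|$. Allow an algorithm $N\ge2T$ calls, of which at most $T$ solve Eq. (1.2) and the rest return values, gradients and Hessian-vector products. In sufficiently high dimension, the best achievable gap is

$$\Theta\left(\min\left\{\frac{\rho D^3}{T^2},\ \frac{LD^2}{N}\right\}\right).\tag{1.3}$$

In particular, combining a few Newton steps with many gradients gives no better order than using one resource alone. When $L$ is large, the resulting complexities are as follows.

| Use of the Hessian | Convex minimization | Convex-concave min-max |
|---|---|---|
| Unrestricted | $\Theta(\epsilon^{-2/7})$ | $\Theta(\epsilon^{-2/5})$ |
| Standard cubic steps | $\Theta(\epsilon^{-2/7})$ | $\Theta(\epsilon^{-1/2})$ (this paper) |

Our lower bound is more general than Eq. (1.3). It permits adaptive cubic weights and proximal subproblems with arbitrary linear terms, and it bounds the progress that each call can make.

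The closest lower bounds concern gradients [Ouyang and Xu, 2021; Yoon and Ryu, 2021], one fixed resolvent [Park and Ryu, 2022], or span methods with an inexact Jacobian [Agafonov et al., 2024]. In our setting the Hessian is exact, and each step involves a resolvent whose shift depends on the step itself. Our proof adapts two known tools: the reduction from adaptive to block Krylov algorithms of Chewi et al. [2023], and Bernstein inequalities for rational functions [Borwein and Erdélyi, 1996]. We prove the versions we need.

Our upper bound uses the anchoring of Halpern [1967]. Anchoring has already given the rate $\tilde O(T^{-2})$, in a note of Chen et al. described by X. Zhang et al. [2026], using an inner loop on modified subproblems. Our method solves the unmodified subproblem once per iteration, loses no logarithm and does not need to know $D$.

**Notation and Organization.** We use Euclidean norms for vectors and spectral norms for matrices. The *blocks* of $z=(x,y)$ are $x$ and $y$. Section 2 describes the oracle model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm.

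## 2 Preliminaries

**Assumption 2.1** *The function $f$ is twice differentiable and convex-concave, its Hessian is $\rho$-Lipschitz, and it has a saddle point $z^\star=(x^\star,y^\star)$.*

The operator $F=(\nabla_xf,-\nabla_yf)$ is monotone and vanishes at $z^\star$. We write $DF$ for its Jacobian. Following LMJ, we use the gap function

$$\mathrm{GAP}(z)=f(x,y^\star)-f(x^\star,y)\le\langle F(z),z-z^\star\rangle,\tag{2.1}$$

and call $z$ an $\epsilon$-saddle point if $\mathrm{GAP}(z)\le\epsilon$. A lower bound on this gap also applies to the duality gap over any product set containing $z^\star$. We take the initial point to be the origin, except in the statements of Algorithm 1 and Theorem 4.2.

All our subproblems have the form

$$v+DF(z)\Delta z+(a_x\Delta x,\ a_y\Delta y)=0.\tag{2.2}$$

The regularization may be *separate* or *joint*:

$$(a_x,a_y)=(s_x+M_x\|\Delta x\|,\ s_y+M_y\|\Delta y\|)\quad\text{or}\quad(s_x+M_x\|\Delta z\|,\ s_y+M_y\|\Delta z\|),$$

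with $M_x=M_y$ in the joint case.

**Definition 2.2** *An algorithm may make three kinds of calls.*

- *A **first-order call** takes $z,u$ and returns $f(z)$, $\nabla f(z)$ and $\nabla^2f(z)u$.*
- *A **Newton call** takes $z$ and $M_x,M_y>0$. It returns the solution of Eq. (2.2) with $v=F(z)$ and $s_x=s_y=0$. Its **weight** is $M=\min\{M_x,M_y\}$.*
- *A **proximal call** takes $z,u$, numbers $s_x,s_y>0$, and $M_x,M_y\ge0$. It returns the solution of Eq. (2.2) with $v=u$. Its **step size** is $(s_xs_y)^{-1/2}$.*

In the last two cases, the left side of Eq. (2.2) is continuous, coercive and strictly monotone in $\Delta z$. The solution therefore exists and is unique. Eq. (1.2) is a separate Newton call of weight $6\rho$. Later versions of LMJ use the joint call of the same weight.

**Definition 2.3** *A possibly randomized algorithm has **budget** $(N,S,W)$ if it accesses $f$ only through these calls and, on every run:*

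- *it makes at most $N$ calls in total;*
- *the step sizes of its proximal calls sum to at most $S$;*
- *the weights $M_i$ of its Newton calls satisfy $\sum_iM_i^{-1/2}\le W$.*

*Its queries and output may be arbitrary measurable functions of its random seed and the previous answers.*

For example, $T$ iterations of the exact method of LMJ fit the budget $(2T,0,T/\sqrt{6\rho})$. The model does not give the algorithm the Hessian matrix itself.

## 3 Hard Instance and Lower Bound

We first construct a nearly bilinear function. We then show that a randomly rotated copy of it is hard for every algorithm with a given budget.

### 3.1 Construction

Fix $L,D>0$, $\delta\in(0,1)$, an integer $N\ge1$, and $S,W\ge0$. Define

$$\Gamma=\frac NL+S+\frac{W^2}{D}.$$

Let $\ell=L/2$, and let $q$ be the smallest even integer with $q\ge10^7\ell\Gamma$. Set

$$\mu=\frac\ell q,\qquad R=\frac D3,\qquad\beta=\mu R,\qquad d=\left\lceil\frac{8qN}{\delta}\right\rceil.$$

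Since $\ell\Gamma\ge1/2$, we have

$$\tfrac12\cdot10^{-7}\le\mu\Gamma\le10^{-7}.\tag{3.1}$$

Consider the Chebyshev nodes

$$\omega_j=\ell\sin\theta_j,\qquad\theta_j=\frac{(j-\frac12)\pi}{q}-\frac\pi2,\qquad j=1,\dots,q.$$

Let $A$ be a diagonal matrix of order $qd$ in which each $\omega_j$ appears $d$ times. Choose a unit vector $e_j$ in each eigenspace and put $b=\beta\sum_je_j$. With $m=n=qd$, define

$$\bar f(x,y)=\langle y,Ax\rangle-\langle b,x+y\rangle+h(x)-h(y),\qquad h(x)=\frac\beta8\sqrt{R^2+\|x\|^2}.\tag{3.2}$$

Its operator is

$$F(x,y)=\big(Ay-b+\nabla h(x),\ \ b-Ax+\nabla h(y)\big).\tag{3.3}$$

The term $h$ is needed because the gap in Eq. (2.1) vanishes identically on bilinear functions. Its gradient is kept bounded so that neither player can cancel its block of $F$ without nearly solving $Ax=b$. This will force both cubic terms to damp every Newton step.

**Lemma 3.1** *The following statements hold.*

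*(a) We have $\|\nabla h\|\le\beta/8$ and $0\prec\nabla^2h\preceq(\mu/8)I$. Moreover, $\nabla h(x)=\alpha(x)x$ with $\alpha(x)>0$, and $\nabla^2h(x)v-\alpha(x)v$ is a multiple of $x$ for every $v$.*

*(b) The function $\bar f$ is convex-concave, $\|\nabla^2\bar f\|\le L$, and $\nabla^2\bar f$ is $(10\Gamma D)^{-1}$-Lipschitz.*

*(c) There is a unique saddle point, and $\|z^\star\|\le D$.*

*(d) If $\|x-A^{-1}b\|\ge R/4$, then $\|Ax-b\|\ge\beta/4$, and for every $y$,*

$$\|\nabla\bar f(x,y)\|\ge\frac{\mu R}{8},\qquad\mathrm{GAP}(x,y)\ge\frac{\mu R^2}{11520}.$$

*Proof.* Write $\varrho=\sqrt{R^2+\|x\|^2}$ and $\alpha=\beta/(8\varrho)$. Then $\nabla h=\alpha x$ and $\nabla^2h=\alpha(I-xx^\top/\varrho^2)$, which gives (a).

It follows that $\bar f$ is strictly convex-concave and that $\|\nabla^2\bar f\|\le\ell+\mu/8\le L$. The third derivative of $h$ along any unit vector is at most $3\beta/(8R^2)=9\mu/(8D)$ in absolute value. Together with Eq. (3.1), this proves (b).

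The numbers $|\theta_j|$ equal $(i-\frac12)\pi/q$ for $1\le i\le q/2$, each taken twice. The corresponding nodes satisfy $|\omega_j|\ge(2i-1)\mu$. Hence

$$\|A^{-1}\|\le\frac1\mu,\qquad\|A^{-1}b\|^2\le2R^2\sum_{i\ge1}(2i-1)^{-2}=\frac{\pi^2R^2}{4}.$$

The map $(x,y)\mapsto(A^{-1}(b+\nabla h(y)),A^{-1}(b-\nabla h(x)))$ is continuous and bounded, so it has a fixed point. This is a zero of $F$, and it is unique by strict monotonicity. Both of its blocks lie within $R/8$ of $A^{-1}b$, so each has norm at most $1.7R$. This proves (c).

For (d), we have $\|Ax-b\|\ge\mu R/4=\beta/4$. The gradient bound follows from Eq. (3.3). We also have $\|x-x^\star\|\ge R/8$ and

$$\mathrm{GAP}(x,y)\ge\bar f(x,y^\star)-\bar f(x^\star,y^\star)=h(x)-h(x^\star)-\langle\nabla h(x^\star),x-x^\star\rangle.$$

The right side is nondecreasing along rays from $x^\star$. On the ball of radius $2R$ about the origin, $\nabla^2h\succeq\beta R^2/(8\varrho^3)\,I\succeq(\mu/90)I$. The right side is therefore at least $\frac12\cdot\frac\mu{90}\cdot(R/8)^2$. ∎

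### 3.2 Complexity analysis

For orthogonal matrices $U,V$, let $f_{U,V}(x,y)=\bar f(U^\top x,V^\top y)$. These functions inherit parts (b) and (c) of Lemma 3.1.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Let $U,V$ be independent Haar-distributed orthogonal matrices of order $qd=O(L^2\Gamma^2N/\delta)$. Run any algorithm with budget $(N,S,W)$ on $f=f_{U,V}$. With probability at least $1-\delta$, its output $z$ satisfies*

$$\mathrm{GAP}(z)\ge\frac{cD^2}{N/L+S+W^2/D},\qquad\|\nabla f(z)\|\ge\frac{cD}{N/L+S+W^2/D}.$$

**Remark 3.3** *For $T$ Newton calls of weight at least $M$, we may take $W=T/\sqrt M$. With $S=0$ and $L$ large, the gap is then $\Omega(MD^3/T^2)$.*

*The theorem also shows what a faster method must do. Fix $\rho$ and $D$, and suppose that a method in our model reaches gap $\epsilon$ with $O(\epsilon^{-2/5})$ calls for every $L$. It must then use proximal step sizes $\Omega(\epsilon^{-3/5})$ or Newton weights $O(\epsilon^{1/5})$. The largest step sizes of X. Zhang et al. [2026] have exactly the former order.*

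The proof tracks the rational functions of $A$ that the algorithm can apply to $b$. Given integers $k,t\ge0$ and numbers $\sigma_1,\dots,\sigma_t>0$, define the *rational space*

$$\mathcal R=\left\{\frac{P(\omega)}{\prod_{i=1}^t(\omega^2+\sigma_i^2)}:\ P\text{ is a real polynomial},\ \deg P\le2t+k\right\}.$$

Its *width* is $k+2\sum_{i=1}^t(1+\ell/\sigma_i)$. The first lemma shows that a space of small width cannot approximate $1/\omega$.

**Lemma 3.4** *If $\mathcal R$ has width at most $q/100$, then every $\varphi\in\mathcal R$ satisfies*

$$\max_j\left|\varphi(\omega_j)-\frac1{\omega_j}\right|\ge\frac1{2\mu}.$$

*Proof.* Let $K=q/100$ and $\psi(\theta)=\varphi(\ell\sin\theta)$. Writing $\|\cdot\|_\infty$ for the supremum over real $\theta$, we first prove the Bernstein-type inequality

$$\|\psi'\|_\infty\le4K\|\psi\|_\infty.\tag{3.4}$$

Put $\zeta=e^{\mathrm i\theta}$. Define $\tau_i>0$ by $\sinh\tau_i=\sigma_i/\ell$, and let $p_i=e^{-2\tau_i}$. Then

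$$\ell^2\sin^2\theta+\sigma_i^2=\frac{\ell^2(\zeta^2-p_i)(1-p_i\zeta^2)}{4p_i\zeta^2}.$$

Consider the Blaschke product

$$B(\zeta)=\zeta^k\prod_{i=1}^t\frac{\zeta^2-p_i}{1-p_i\zeta^2}.$$

As a function of $\zeta$, the product $\psi B$ is holomorphic on the closed unit disc. Since $|B|=1$ on the unit circle, the maximum principle gives $|\psi B|\le\|\psi\|_\infty$ on the disc.

Let $|\zeta|=e^{-u}$ with $0\le u\le1/(2K)$. We have $\coth\tau_i\le1+\ell/\sigma_i\le K/2$, so $u<\tau_i$. Therefore

$$\left|\frac{\zeta^2-p_i}{1-p_i\zeta^2}\right|\ge\frac{e^{-2u}-p_i}{1-p_ie^{-2u}}=\frac{1-\tanh u\coth\tau_i}{1+\tanh u\coth\tau_i}\ge1-2u\left(1+\frac\ell{\sigma_i}\right).$$

Also $|\zeta|^k\ge1-ku$. Multiplying these bounds gives $|B(\zeta)|\ge1-uK\ge1/2$. Thus $|\psi(\theta)|\le2\|\psi\|_\infty$ for $0\le\operatorname{Im}\theta\le1/(2K)$. The same holds in the reflected strip because $\varphi$ is real. Cauchy's estimate now yields Eq. (3.4).

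Suppose that the lemma fails. Then $|\psi(\theta_j)|\le3/(2\mu)$ for all $j$. The maximum of $|\psi|$ is attained in $[-\pi/2,\pi/2]$, within $\pi/(2q)$ of some $\theta_j$. By Eq. (3.4),

$$\|\psi\|_\infty\le\frac3{2\mu}+\frac\pi{50}\|\psi\|_\infty,\qquad\text{so}\qquad\|\psi\|_\infty\le\frac2\mu.$$

The two central nodes are $\pm\omega_*$, where $\omega_*=\ell\sin(\pi/(2q))\le\pi\mu/2$. Applying Eq. (3.4) between them gives

$$|\varphi(\omega_*)-\varphi(-\omega_*)|\le\frac{2\pi}{25\mu}<\frac{0.26}\mu.$$

On the other hand, our supposition makes this difference at least $2/\omega_*-1/\mu\ge(4/\pi-1)/\mu>0.27/\mu$. This is a contradiction. ∎

We next bound the increase in width caused by one call. For an $A$-invariant subspace $\mathcal G$, define the linear space

$$\mathcal K(\mathcal R)=\{\varphi(A)b+g:\ \varphi\in\mathcal R,\ g\in\mathcal G\}.$$

It always contains $b$ and $\mathcal G$.

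**Lemma 3.5** *Let $f=\bar f$, and suppose that the blocks of $z$ and $u$ lie in $\mathcal K(\mathcal R)$.*

*(a) The blocks of $\nabla f(z)$ and $\nabla^2f(z)u$ lie in $\mathcal K(\mathcal R')$ for a rational space $\mathcal R'\supseteq\mathcal R$ whose width is larger by $1$.*

*(b) Suppose that $\Delta z$ satisfies Eq. (2.2) with $v\in\{u,F(z)\}$ and some numbers $a_x,a_y>0$. Then its blocks lie in $\mathcal K(\mathcal R')$ for a rational space $\mathcal R'\supseteq\mathcal R$ whose width is larger by at most $2+2\ell/\sqrt{a_xa_y}$.*

*Proof.* Part (a) follows from Eq. (3.3) and Lemma 3.1(a) by increasing $k$ by one.

For (b), set $c_x=a_x+\alpha(x)$ and $c_y=a_y+\alpha(y)$. By Lemma 3.1(a), Eq. (2.2) reads

$$c_x\Delta x+A\Delta y=v_1,\qquad c_y\Delta y-A\Delta x=v_2,$$

for some $v_1,v_2\in\mathcal K(\mathcal R)+A\mathcal K(\mathcal R)$. Hence

$$\Delta x=(A^2+c_xc_yI)^{-1}(c_yv_1-Av_2),\qquad\Delta y=(A^2+c_xc_yI)^{-1}(Av_1+c_xv_2).$$

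The numerator degree rises by at most two, and these operations preserve $\mathcal G$. It therefore suffices to append $\sigma_{t+1}=\sqrt{c_xc_y}\ge\sqrt{a_xa_y}$ and keep $k$ unchanged. ∎

The last lemma removes the need for a span assumption. The *pullback* of an $x$-block is its image under $U^\top$, and that of a $y$-block is its image under $V^\top$. Pulling back the inputs and answers of a call to $f_{U,V}$ gives a call to $\bar f$ with the same scalar parameters.

**Lemma 3.6** *On an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_{6N}\in\mathbb R^{qd}$ with the following property. Almost surely, every pulled-back block of a query or of the output lies in the span of these vectors and the pulled-back blocks of earlier answers.*

*Proof.* Condition on the algorithm's seed. We reveal $U$ on a growing subspace $E$, and $V$ on a growing subspace $E'$, both initially zero. We maintain the following invariant: given everything revealed, $U$ and $V$ are independent and uniform among the orthogonal maps with the revealed restrictions. Revealing the image or preimage of an already determined vector preserves this invariant.

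Let $w$ be an $x$-block of the next query or of the output. If $w\in UE$, its pullback lies in $E$, and we draw an unused Gaussian vector.

Otherwise, let $w^\perp$ be the normalized component of $w$ orthogonal to $UE$. By the invariant, $\xi=U^\top w^\perp$ is uniform on the unit sphere of $E^\perp$. Independently draw a standard Gaussian vector $\gamma$ in $E$ and a chi variable $\chi$ with $\dim E^\perp$ degrees of freedom. Conditionally on the past, $g=\gamma+\chi\xi$ is standard Gaussian, and $\xi\in E+\operatorname{span}\{g\}$. Reveal $\xi$ and adjoin it to $E$. Treat $y$-blocks in the same way, using $V$ and $E'$.

Once all input blocks of a call are processed, its pulled-back answer is determined because $\bar f$ is fixed. Adjoin its blocks to $E$ and $E'$, and reveal their images. This determines the actual answer.

By induction, $E$ and $E'$ stay inside the stated span. We process at most $4N+2\le6N$ blocks, and pad the list with fresh Gaussian vectors. ∎

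**Proof of Theorem 3.2.** Let $\mathcal G_j$ be the span of the projections of $g_1,\dots,g_{6N}$ onto the $j$th eigenspace of $A$. Put $\mathcal G=\bigoplus_j\mathcal G_j$. This space is $A$-invariant and contains every $g_i$.

By rotational symmetry, the projection of $e_j$ onto $\mathcal G_j$ has expected squared norm at most $6N/d$. Markov's inequality and a union bound show that, with probability at least $1-8qN/d\ge1-\delta$,

$$\operatorname{dist}(e_j,\mathcal G_j)\ge\tfrac12\quad\text{for all }j.$$

We work on this event. If $w=\varphi(A)b+g$ with $g\in\mathcal G$, then the component of $w-A^{-1}b$ in the $j$th eigenspace lies in $\beta(\varphi(\omega_j)-1/\omega_j)e_j+\mathcal G_j$. Lemma 3.4 therefore gives

$$\|w-A^{-1}b\|\ge R/4\quad\text{for all }w\in\mathcal K(\mathcal R),\text{ if }\mathcal R\text{ has width at most }q/100.\tag{3.5}$$

We assign a charge to each call:

- $2$ for a first-order call;
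- $2+2\ell(s_xs_y)^{-1/2}$ for a proximal call;
- $2+2\ell/\sigma$ for a Newton call of weight $M$, where $\sigma=\sqrt{M\beta}/4$.

By Eq. (3.1), the total charge is at most

$$2N+2\ell S+\frac{8\ell W}{\sqrt\beta}\le q\left(4\mu\Gamma+8\sqrt{3\mu\Gamma}\right)\le\frac q{100}.\tag{3.6}$$

In particular, $\sigma\ge\mu$ for every Newton call.

We claim that, after each call, all pulled-back answers lie in a space $\mathcal K(\mathcal R)$ whose width is at most the charge so far. Initially, $\mathcal R$ is the space of constants. If the claim holds before a call, Lemma 3.6 places the pulled-back inputs of that call in $\mathcal K(\mathcal R)$. For first-order and proximal calls, Lemma 3.5 completes the induction step.

A Newton call needs an additional argument, because its coefficients $a_x,a_y$ depend on its answer and might be small. Consider first the separate case. We introduce a *clipped* version of Eq. (2.2), with $v=F(z)$ and

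$$a_x=\max\{\sigma,M_x\|\Delta x\|\},\qquad a_y=\max\{\sigma,M_y\|\Delta y\|\}.$$

Its left side is continuous, and its inner product with $\Delta z$ is at least $\sigma\|\Delta z\|^2-\|F(z)\|\|\Delta z\|$. By Brouwer's theorem, the clipped equation has a solution $\Delta z$.

By Lemma 3.5(b), the blocks of $z+\Delta z$ lie in a space whose width has increased by at most the charge of this call. Eqs. (3.5) and (3.6) and Lemma 3.1(d) then imply $\|A(y+\Delta y)-b\|\ge\beta/4$. The first block of the clipped equation is

$$A(y+\Delta y)-b=-\nabla h(x)-\nabla^2h(x)\Delta x-a_x\Delta x.$$

If $M_x\|\Delta x\|<\sigma$, then $a_x=\sigma$ and $\|\Delta x\|<\sigma/M$. This would give

$$\frac\beta4\le\frac\beta8+\left(\frac\mu8+\sigma\right)\|\Delta x\|<\frac\beta8+\frac{2\sigma^2}M=\frac\beta4,$$

which is impossible. The second block gives $M_y\|\Delta y\|\ge\sigma$ in the same way. Thus the clipping is inactive, and $\Delta z$ solves the original equation. By uniqueness, it is the answer to the Newton call.

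In the joint case, use $a_x=a_y=\max\{\sigma,M\|\Delta z\|\}$. Active clipping again implies $\|\Delta x\|<\sigma/M$, which gives the same contradiction. This proves the claim.

By Lemma 3.6, the pulled-back output also satisfies Eq. (3.5). Gaps and gradient norms are unchanged by the rotations, so Lemma 3.1(d) and Eq. (3.1) finish the proof. ∎

**Remark 3.7** *The proof shows that every queried point has $\|\nabla f(z)\|\ge\beta/8$. A proximal call with $s_xs_y\ge M\|\nabla f(z)\|$ can therefore be charged as a Newton call of weight $M$. Consequently, the bound in Remark 3.3 also holds for linear solves damped by at least $\sqrt{M\|\nabla f(z)\|}$, even with arbitrary right-hand sides.*

## 4 Anchored Algorithm and Convergence Analysis

We now attain the rate $T^{-2}$ with the subproblem in Eq. (1.2). The method works under the inexactness conditions of LMJ.

### 4.1 Algorithmic scheme

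We need only the following property of a step.

**Condition 4.1 (Admissible Step)** *A step $\Delta z$ at $\hat z$ satisfies*

$$\|F(\hat z+\Delta z)+6\rho\,\Phi(\Delta z)\|\le\rho\|\Delta z\|^2,$$

*where $\Phi(\Delta z)$ is either $(\|\Delta x\|\Delta x,\|\Delta y\|\Delta y)$ or $\|\Delta z\|\Delta z$.*

An exact Newton call with $M_x=M_y=6\rho$ is admissible, since the Taylor remainder of $F$ is at most $\frac\rho2\|\Delta z\|^2$. The step remains admissible if errors in the Hessian and in the solve add at most $\frac\rho2\|\Delta z\|^2$ to the residual. LMJ establish precisely this bound, in their Eq. (4.11), under the hypotheses of their Theorem 4.1. Thus their inexact steps are admissible, and their subsampled steps are admissible with high probability.

---

**Algorithm 1** Anchored-Newton-MinMax$(z_0,\rho,T)$

**Initialization:** set $\hat z_0=z_0$ and $\Lambda_0=0$.

**for** $k=1,\dots,T$ **do**

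- **STEP 1:** Compute an admissible step $\Delta z_k$ at $\hat z_{k-1}$ and set $z_k=\hat z_{k-1}+\Delta z_k$.
- **STEP 2:** If $\Delta z_k=0$, return $z_k$, which is a saddle point.
- **STEP 3:** Set $\lambda_k=1/(35\rho\|\Delta z_k\|)$ and $\Lambda_k=\Lambda_{k-1}+\lambda_k$.
- **STEP 4:** Set $\hat z_k=\hat z_{k-1}-\lambda_kF(z_k)+\frac{\lambda_k}{\Lambda_k}(z_0-\hat z_{k-1})$.

**Output:** the point $z_k$ with the smallest $\|\Delta z_k\|$.

---

Apart from the step-size constant and the output rule, the only change from LMJ is the last term of STEP 4. We still have $\hat z_k\in z_0+\operatorname{span}\{F(z_1),\dots,F(z_k)\}$. The updates depend on neither $T$ nor $D$.

### 4.2 Convergence analysis

**Theorem 4.2** *Suppose that Assumption 2.1 holds and let $D=\|z_0-z^\star\|$. For any admissible steps, the iterates of Algorithm 1 satisfy $\|z_k-z^\star\|\le7D$. Its output $z$ satisfies*

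$$\|\nabla f(z)\|\le\frac{C\rho D^2}{T^2},\qquad\mathrm{GAP}(z)\le\frac{7C\rho D^3}{T^2},$$

*where $C=7\cdot1800^2$.*

We have not optimized the constant. In the proof, we translate so that $z_0=0$ and assume that the algorithm does not stop early. Write

$$a_k=-\Delta z_k,\qquad r_k=\lambda_kF(z_k),\qquad\vartheta_k=\Lambda_{k-1}/\Lambda_k.$$

Then $\hat z_k=\vartheta_k\hat z_{k-1}-r_k$. Both choices of $\Phi$ satisfy $\|\Phi(\Delta z)\|\le\|\Delta z\|^2$ and $\langle\Phi(\Delta z),\Delta z\rangle\ge\|\Delta z\|^3/\sqrt2$. Condition 4.1 therefore gives $\|F(z_k)\|\le7\rho\|a_k\|^2$ and $\langle F(z_k),a_k\rangle\ge3\rho\|a_k\|^3$. It follows that

$$\|r_k\|\le\tfrac15\|a_k\|,\qquad\langle r_k,a_k\rangle\ge\tfrac1{12}\|a_k\|^2\ge2\|r_k\|^2.\tag{4.1}$$

**Lemma 4.3** *For every $k\ge1$, we have $\|\hat z_k-z^\star\|\le2D$ and $\|a_k\|\le5D$.*

*Proof.* Assume that $\|\hat z_{k-1}-z^\star\|\le2D$, which holds for $k=1$. Monotonicity and Eq. (4.1) give

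$$2D\|r_k\|\ge\langle r_k,\hat z_{k-1}-z^\star\rangle\ge\langle r_k,a_k\rangle\ge\tfrac1{12}\|a_k\|^2\ge2\|r_k\|^2.$$

Hence $\|r_k\|\le D$, $\|a_k\|\le24D/5$ and $\|\hat z_{k-1}-r_k-z^\star\|\le2D$. Finally,

$$\hat z_k-z^\star=\vartheta_k(\hat z_{k-1}-r_k-z^\star)+(1-\vartheta_k)(-z^\star-r_k)$$

is a convex combination of two vectors of norm at most $2D$. ∎

The error in an admissible step is comparable to the step itself, so we avoid working directly with the usual potential for anchored methods. Instead, we compare the iterates with an *exact* anchored proximal sequence that uses the same step sizes. Define $w_0=0$ and

$$w_k+\lambda_kF(w_k)=\vartheta_kw_{k-1}.\tag{4.2}$$

This sequence exists because $F$ is continuous and monotone. It is used only in the analysis. The next estimate is a standard one for anchoring; compare Yoon and Ryu [2021] and Jiang and Yoon [2026, Section 3.1].

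**Lemma 4.4** *Let $\eta_k=\lambda_kD/\Lambda_k$. Then $\lambda_k\|F(w_k)\|\le2\eta_k$ and $\|w_k-w_{k-1}\|\le4\eta_k$.*

*Proof.* Resolvents are nonexpansive and fix $z^\star$. By induction, $\|w_k-z^\star\|\le\|\vartheta_kw_{k-1}-z^\star\|\le D$, so $\|w_k\|\le2D$.

Write $G_k=F(w_k)$. For $k\ge2$, Eq. (4.2) implies

$$w_k-w_{k-1}=-\frac{\lambda_k}{\Lambda_{k-1}}(w_k+\Lambda_kG_k)=-\frac{\lambda_k}{\Lambda_k}(w_{k-1}+\Lambda_kG_k).$$

Substitute these two expressions into the two sides of $\langle G_k,w_k-w_{k-1}\rangle\ge\langle G_{k-1},w_k-w_{k-1}\rangle$. We obtain

$$\Lambda_k\langle G_k,w_k\rangle+\Lambda_k^2\|G_k\|^2\le\Lambda_{k-1}\langle G_{k-1},w_{k-1}\rangle+\Lambda_{k-1}\Lambda_k\langle G_{k-1},G_k\rangle.$$

By Young's inequality, $\Lambda_k\langle G_k,w_k\rangle+\frac12\Lambda_k^2\|G_k\|^2$ is nonincreasing. It is nonpositive for $k=1$, since $w_1=-\Lambda_1G_1$. Therefore

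$$\tfrac12\Lambda_k\|G_k\|^2\le-\langle G_k,w_k\rangle\le-\langle G_k,z^\star\rangle\le D\|G_k\|,$$

which gives the first bound. The second follows from $w_k-w_{k-1}=-(\lambda_k/\Lambda_k)w_{k-1}-\lambda_kG_k$. ∎

Our Lyapunov function is $\mathcal E_k=\Lambda_k^2\|\hat z_k-w_k\|^2$.

**Lemma 4.5** *For every $1\le t\le T$, we have*

$$\sum_{k=1}^t\Lambda_k^2\|a_k\|^2\le(80D)^2\sum_{k=1}^t\lambda_k^2.$$

*Proof.* Let $d_k=\hat z_k-w_k$ and $r_k'=\lambda_kF(w_k)$. Then $d_k=\vartheta_kd_{k-1}-(r_k-r_k')$. We can write

$$\vartheta_kd_{k-1}=\vartheta_k(z_k-w_k)+a_k+\xi_k,\qquad\xi_k=\vartheta_k(w_k-w_{k-1})-(1-\vartheta_k)a_k.$$

Lemmas 4.3 and 4.4 give $\|\xi_k\|\le9\eta_k$ and $\|r_k'\|\le2\eta_k$. Monotonicity gives $\langle r_k-r_k',z_k-w_k\rangle\ge0$. Expanding the square and using Eq. (4.1), we obtain

$$\begin{aligned}
\|d_k\|^2-\vartheta_k^2\|d_{k-1}\|^2&\le-2\langle r_k-r_k',a_k+\xi_k\rangle+\|r_k-r_k'\|^2\\
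&\le-\left(\tfrac16-\tfrac1{25}\right)\|a_k\|^2+9\eta_k\|a_k\|+40\eta_k^2\\
&\le-\tfrac1{16}\|a_k\|^2+400\eta_k^2.
\end{aligned}$$

The last step uses $\frac16-\frac1{25}\ge\frac18$ and $9\eta_k\|a_k\|\le\frac1{16}\|a_k\|^2+324\eta_k^2$. Multiplying by $\Lambda_k^2$ yields

$$\mathcal E_k-\mathcal E_{k-1}\le-\tfrac1{16}\Lambda_k^2\|a_k\|^2+400D^2\lambda_k^2.$$

We sum over $k$ and use $\mathcal E_0=0\le\mathcal E_t$. ∎

**Proof of Theorem 4.2.** Lemma 4.3 gives $\|z_k-z^\star\|\le7D$. Let $\bar\lambda=\max_{k\le T}\lambda_k$ and $\underline a=\min_{k\le T}\|a_k\|$. By STEP 3, $\|a_k\|=\underline a\bar\lambda/\lambda_k$. Since $\sum_{k\le t}\lambda_k^2\le\bar\lambda\Lambda_t$, Lemma 4.5 implies

$$\sum_{k=1}^t\left(\frac{\Lambda_k}{\lambda_k}\right)^2\le Q^2\,\frac{\Lambda_t}{\bar\lambda},\qquad\text{where }Q=\frac{80D}{\underline a}.\tag{4.3}$$

Partition the iterations into the sets

$$I_i=\{k:\ 2^{-i-1}\Lambda_T<\Lambda_k\le2^{-i}\Lambda_T\},\qquad i\ge0.$$

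We have $\sum_{k\in I_i}\lambda_k/\Lambda_k\le2$, so Jensen's inequality gives $\sum_{k\in I_i}(\Lambda_k/\lambda_k)^2\ge|I_i|^3/4$. For nonempty $I_i$, apply Eq. (4.3) with $t=\max I_i$ and use $\Lambda_T\le T\bar\lambda$. This gives $|I_i|^3\le4Q^2T\,2^{-i}$. Hence

$$T=\sum_{i\ge0}|I_i|\le\frac{(4Q^2T)^{1/3}}{1-2^{-1/3}}\le5(4Q^2T)^{1/3}.$$

Thus $T^2\le500Q^2$, and so $\underline a\le1800D/T$. The output satisfies $\|\nabla f(z)\|\le7\rho\underline a^2$. The gap bound follows from Eq. (2.1). ∎

### 4.3 Optimal complexity

Combining the two theorems gives the characterization stated in the introduction.

**Corollary 4.6** *Fix $\rho,L,D>0$ and integers $N\ge2T\ge2$. Consider functions in arbitrary dimension that satisfy Assumption 2.1, $\|\nabla^2f\|\le L$ and $\|z^\star\|\le D$. Consider randomized algorithms that make at most $N$ calls, including at most $T$ Newton calls, all of weight at least $6\rho$, and no proximal calls. The smallest gap that such an algorithm can guarantee with probability $1/2$ is*

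$$\Theta\left(\min\left\{\frac{\rho D^3}{T^2},\ \frac{LD^2}N\right\}\right).$$

*The smallest gradient norm is of the same order divided by $D$.*

*Proof.* Apply Theorem 3.2 with $S=0$, $W=T/\sqrt{6\rho}$ and $\delta=1/4$. The hard functions belong to the class, because $(10\Gamma D)^{-1}\le6\rho/(10T^2)\le\rho$. Averaging over $(U,V)$ gives a fixed function on which the algorithm fails with probability at least $3/4$.

Algorithm 1 attains the first term with $2T$ calls. With $N$ gradients, the averaged extragradient method attains gap $O(LD^2/N)$ [Nemirovski, 2004], and the anchored extragradient method attains gradient norm $O(LD/N)$ [Yoon and Ryu, 2021]. ∎

The same proof allows any smaller fixed multiple of $\rho$ as the weight floor, at the cost of a constant factor.

**Remark 4.7** *For an inexact solver, no weight floor is needed. Suppose that a Newton call only promises residual at most $\kappa\|\Delta z\|^2$ in Eq. (2.2), where $0<\kappa\le\rho/2$. The solver may then return the exact answer for the weights $M_x+\kappa$ and $M_y+\kappa$. Without proximal calls, Theorem 3.2 gives the lower bound $\Omega(\min\{\kappa D^3/T^2,LD^2/N\})$, however the algorithm chooses its weights. This is tight when $\kappa$ is a fixed fraction of $\rho$. Condition 4.2 of LMJ also bounds the residual by a multiple of $\|\nabla f(z)\|$, and this remark does not cover that stronger promise.*

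## 5 Conclusions

With the subproblem of LMJ held fixed, their bound of $O(\epsilon^{-2/3})$ solver calls improves to $O(\epsilon^{-1/2})$. In high dimension it improves no further, unless the algorithm makes as many calls as a first-order method would. Within our oracle model, reaching $\epsilon^{-2/5}$ requires proximal step sizes $\Omega(\epsilon^{-3/5})$ or cubic weights $O(\epsilon^{1/5})$. Large proximal steps are known to suffice. We have not determined whether exact Newton calls with vanishing weights also suffice.
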